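# Limits of Exact Complexity Certification of a Dual Active-Set Method for Time-Invariant MPC

Claude

*Autonomous unpublished manuscript*

***Abstract*—Exact certification computes the worst-case number of iterations of an active-set solver in linear model predictive control (MPC), for one horizon and one constraint selection rule at a time. This paper studies how that number can depend on the horizon $N$ and on the rule, for the Goldfarb–Idnani method in exact arithmetic. Take any two one-tape Turing machines that, given $N$ in binary, use $O(N)$ space and halt after $T_1(N)$ and $T_2(N)$ steps. We construct one stable time-invariant plant, with fixed weights and fixed, suitably scaled and ordered constraints, on which the most-violated rule takes $\Theta(N\log N+T_1(N))$ iterations and the first-violated rule takes $\Theta(N\log N+T_2(N))$. The explicit solution is a single linear function of a scalar parameter. The construction shows that linear and exponential growth in the horizon cannot be told apart by any algorithm. It also shows that certification at a given horizon is PSPACE-complete, and that for one fixed plant, choosing the better rule from the binary expansion of the horizon is EXPSPACE-complete. The plants have many inputs, and their quadratic programs are degenerate.**

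***Index Terms*—Active-set methods, complexity certification, linear model predictive control (MPC), quadratic programming (QP), undecidability.**

## I. Introduction

A linear model predictive controller solves a quadratic program (QP) at every sampling instant, so its real-time use requires a bound on the work of the solver. Cimini and Bemporad [1] computed the best such bound for the dual active-set method of Goldfarb and Idnani (GI) [2]. They execute the solver parametrically, with the polyhedral tools of explicit MPC [3]. The approach has since been extended to other active-set methods [4], [5].

A certificate of this kind holds for one horizon and one rule for selecting violated constraints. To compare the most-violated and first-violated rules, the computation is repeated for each [1, Sec. V-B], and it is repeated again when the horizon changes. Yet the reported counts are very regular. For an inverted pendulum with control horizons $5,\dots,10$ they are $10,12,\dots,20$, while the certification time grows from about three minutes to over seven hours [1, Table IV]. Since the same plant matrices recur at every prediction step, one may hope to derive the growth law from the plant, to rank the rules once for all horizons, or at least to certify quickly when the explicit solution is small.

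This paper shows that these improvements are not available in general. The reason is that the GI method, applied to a fixed time-invariant MPC problem, can simulate a Turing machine whose tape is the prediction horizon, at a constant amortized number of iterations per move. We prove the following results for exact arithmetic and a cold start.

1. The counts of the two rules can be prescribed independently, up to constant factors, as any efficiently computable functions between $N\log N$ and $2^{O(N)}$ (Theorem V.3 and Corollary V.4). The upper end of this range cannot be raised.
2. Certification at a given horizon is PSPACE-complete, even when the answer has an exponential gap. For one fixed plant, comparing the rules is EXPSPACE-complete when the horizon is given in binary (Theorem V.5).
3. No algorithm distinguishes plants with linear growth from plants with exponential growth (Theorem V.6).

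All the hard instances have a stable plant, a Hessian with condition number at most $5/4$, and an optimizer that is linear in one scalar parameter. The scaling and ordering of the constraints are part of the instance and do not depend on $N$. The number of inputs depends on the simulated machine, the input reference violates the input bounds, and the QPs are degenerate.

The closest earlier results concern the simplex method. Beyond its exponential worst case [6], predicting its path is NP-hard [7], and it is PSPACE-complete for a specially designed rule [8] and for Dantzig's rule [9]. Disser and Mosis [10] transferred such results to convex QP. For Wolfe's method they obtained exponential lower bounds, PSPACE-hardness of deciding whether a point is inserted, and NP-hardness of counting the insertions. These results let the coefficients change with the instance, so they do not determine what happens when one fixed block of constraints is repeated along a horizon. To our knowledge, the growth theorem, the fixed-plant hardness, and the undecidability result have no earlier counterpart for an active-set method. Within MPC, closed-loop stability is undecidable [11] and Lipschitz constants of the optimizer are hard to approximate [12]. Those difficulties come from the solution map, which is linear in our instances.

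We borrow several ideas. Clocked logic gates driven by pivots appear in [9]. Representing a maximum by constraints against which the cost pushes is standard in inverse parametric optimization [13], [11]. Scaling is used to make a greedy rule follow an index order in [14]. Encoding the input in the length of a translation-invariant system follows Gottesman and Irani [15]. The work here lies in obtaining memory, two-way communication, and dual feasibility from coefficients that do not depend on time.

The paper is organized as follows. Sections II and III describe the MPC problem and the solver. Section IV constructs the plant and analyzes the iterations. Section V derives the limits on certification, Section VI gives examples, and Section VII concludes.

## II. MPC and QP Problem

For a horizon $N\ge2$ and a parameter $\theta\in\Theta=[0,1]$, consider

$$
\begin{aligned}
\min\quad&\frac12\sum_{t=0}^{N-1}\Big(\|u_t+\mathbf 1\|_2^2+\frac1{16}\|u_t-u_{t-1}\|_2^2\Big)\\
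\text{s.t.}\quad&x_{t+1}=Ax_t+Bu_t,\quad x_0=\theta\bar x,\\
&Cx_{t+1}\le0,\quad-\Lambda u_t\le0,\quad t=0,\dots,N-1.
\end{aligned}\tag{1}
$$

Here $u_t\in\mathbb R^\nu$, $u_t=0$ for $t<0$, $\mathbf 1$ is the vector of ones, and $\Lambda$ is positive diagonal. This is a tracking problem of the type in [1], with equal prediction and control horizons and input reference $-\mathbf 1$.

Eliminating the states gives a QP in $z=(u_0,\dots,u_{N-1})$ of the form

$$
\min_z\ f(z)=\tfrac12z'Hz+(F\theta+f_0)'z\quad\text{s.t.}\quad g(z)=Gz-W\theta-w\le0,\tag{2}
$$

with $H\succ0$. For (1) we have $F=0$, $f_0=\mathbf 1$, and

$$
H\succeq I,\qquad\|H-I\|_\infty\le1/4.\tag{3}
$$

To order the constraints, the rows of $C$ and $\Lambda$ are divided into numbered groups. Problem (2) lists the constraints group by group. Each group is listed chronologically, with a fixed order within a time step.

*Definition 1:* A *design* consists of rational data $(A,B,C,\Lambda,\bar x)$ and such a grouping. It does not depend on $N$.

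## III. Active-Set Solver

An iteration of the GI method [2] starts from a working set $\mathcal A$ of linearly independent constraints. The iterate $z$ minimizes $f$ subject to $g_{\mathcal A}(z)=0$ and has multipliers $\pi\ge0$. Initially $\mathcal A=\emptyset$.

If no constraint is violated, the method stops. Otherwise it selects $p$ with $g_p(z)>0$ and raises $\pi_p$ from zero while maintaining

$$
\nabla f(z)+G_{\mathcal A}'\pi+G_p'\pi_p=0,\qquad g_{\mathcal A}(z)=0.\tag{4}
$$

For fixed $\mathcal A$, the solutions of (4) form a line parametrized by $\pi_p$. If $G_p$ depends linearly on $G_{\mathcal A}$, then $z$ is constant on this line. Otherwise $g_p(z)$ strictly decreases. A constraint whose multiplier is about to become negative is dropped, and the motion continues. The iteration ends when $g_p(z)=0$ and $p$ joins $\mathcal A$. No working set recurs at the end of an iteration [2], so a QP with $m$ constraints takes at most $2^m$ iterations.

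The *most-violated* rule (mv) selects the largest $g_p(z)$, with ties resolved by index. The *first-violated* rule (fv) selects the least violated index. For $r\in\{\mathrm{mv},\mathrm{fv}\}$, let $J_r(N)$ be the largest number of iterations over $\Theta$. This is the quantity called $N_{\max}$ in [1]. Every design satisfies $J_r(N)\le2^{O(N)}$.

*Definition 2:* A design is *elementary* if the eigenvalues of $A$ lie in $[0,1/2]$ and, for every $N\ge2$:

1. problem (1) is feasible on $\Theta$, with optimizer $\theta\bar z_N$ for some $\bar z_N$ with $\|\bar z_N\|_\infty\le1$;
2. each rule takes the same number of iterations for all $\theta\in(0,1]$.

## IV. Simulation by Active-Set Iterations

### A. Recursive Machines

We first simulate machines with a restricted pattern of head movements. The restriction is relaxed in Section V-A.

*Definition 3:* A *recursive machine* consists of an integer $k\ge1$, a finite state set $Q$ with initial state $q_0$, a finite alphabet $\Gamma\supset\{\square,\star\}$, and a map

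$$
\delta:\{0,\dots,k\}\times\{0,1\}\times\Gamma\times Q\to(\Gamma\setminus\{\square,\star\})\times Q\times\{0,1\}.
$$

The last component of $\delta(j,\mu,\gamma,q)$ must be $0$ if $j=k$ or $\mu=1$. The machine acts on symbols $\gamma_0,\dots,\gamma_n$ through the following procedure, where $\mu_0=1$ and $\mu_t=0$ for $t>0$.

> **Visit**$(t,q)$: For rounds $j=0,\dots,k$, set $(\gamma_t,q,c)\leftarrow\delta(j,\mu_t,\gamma_t,q)$ and then, if $c=1$, set $q\leftarrow$ Visit$(t-1,q)$. After the last round, return $q$.

A *run* executes Visit$(n,q_0)$ from $\gamma_0=\dots=\gamma_{n-1}=\square$. Let $V_{\rm mv}(n)$ be the total number of visits when $\gamma_n$ is initially $\star$, and $V_{\rm fv}(n)$ the number when it is initially $\square$.

### B. Construction of the Plant

Fix a recursive machine and put $n=N-2$. Prediction step $t$, called *stage* $t$, will hold $\gamma_t$. The plant has the following input channels.

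- Five service channels $h,s,e,b,\zeta$.
- *Step latches* $S_l$ and *phase gates* $P_l$, for $0\le l\le2k$.
- *Symbol latches* $X_{j,\gamma}$, for $0\le j\le k$ and $\gamma\ne\square$.
- *State latches* $Y_{j,q}$, for $j\in\{0,\dots,k,*\}$ and $q\in Q$.
- *Transition gates* $R_\tau$, one for each argument $\tau=(j,\mu,\gamma,q)$ of $\delta$.

The channel $h$ controls the cold start, $s$ keeps the multipliers positive, $e$ detects the end of the horizon, $b$ supplies a unit signal, and $\zeta$ starts the run.

Let $\nu$ be the number of channels, and set

$$
D=240\nu,\qquad\varepsilon=D^{-4},\qquad\kappa=D^{-5},\qquad\eta_t=\theta D^{-9-3t}.
$$

If $\delta(j,\mu,\gamma,q)=(\gamma',q',c)$, the corresponding transition gate at stage $t$ is said to *write* these latches:

- $X_{j',\gamma'}$ at stage $t$, where $j'=j+1\bmod(k+1)$;
- $Y_{0,q'}$ and $S_0,\dots,S_{2k}$ at stage $t-1$, if $c=1$;
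- $Y_{j+1,q'}$ at stage $t$, if $c=0$ and $j<k$;
- $Y_{*,q'}$ at stage $t+1$, if $j=k$.

Each channel $i\ne h$ has a *drive* $a_{t,i}$, written $a[i]$ when $t$ is understood. In the formulas below, a channel name $i$ stands for $u_{t,i}$, and

$$
i^+=2u_{t+1,i},\qquad i^-=\tfrac12u_{t-1,i}.
$$

For a latch $\ell$, let $\omega[\ell]$ be the sum of the gates that write it. Each is taken as $R_\tau$, $R_\tau^+$, or $R_\tau^-$ according to its stage. For the *initial latches* $S_0,\dots,S_{2k},Y_{0,q_0},X_{0,\star}$, the term $b-b^+-\zeta$ is added to $\omega$. Put

$$
\chi_0=b^-,\quad\chi_1=b-b^-,\quad\psi_{j,\square}=b+\sum_{\gamma\ne\square}X_{j,\gamma},\quad\psi_{j,\gamma}=-X_{j,\gamma}\ \ (\gamma\ne\square).
$$

The drives are

$$
\begin{aligned}
a[e]&=\eta_t,\\
a[b]&=b^++\eta_t-D^3u_{t+1,e},\\
a[\zeta]&=b-b^+,\\
a[P_l]&=-2S_l+2\sum_{l'<l}S_{l'}-b,\\
a[R_{(j,\mu,\gamma,q)}]&=2\big(P_{2j}+\chi_\mu+\psi_{j,\gamma}+(-Y_{j,q}-Y_{*,q})\big)-7b,\\
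a[S_l]&=\varepsilon\omega[S_l]-\zeta-\sum_{l'\text{ odd}}P_{l'}^+,\\
a[\ell]&=\varepsilon\omega[\ell]-P_{2j}\qquad(\ell=X_{j,\gamma}\text{ or }Y_{j,q},\ j\ne*),\\
a[Y_{*,q}]&=\varepsilon\omega[Y_{*,q}]-\sum_{j=0}^kP_{2j},
\end{aligned}\tag{5}
$$

and

$$
a[s]=D^2u_{t+1,s}+\sum_{i\ne h,s}\rho_i\,(u_{t,i}+D^2u_{t+1,i})+2D^8\eta_t.\tag{6}
$$

The weights $\rho_i$ depend only on the type of channel:

| Channel | $R$ | $X,Y$ | $P$ | $S$ | $\zeta$ | $b$ | $e$ |
|---|---|---|---|---|---|---|---|
| $\rho_i$ | $1$ | $D$ | $D^2$ | $D^3$ | $D^4$ | $D^5$ | $D^7$ |

Let $\xi_1=\theta$ and $\xi_t=0$ for $t\ne1$. Before scaling, the constraints are the *bounds* $-u_{t,i}\le0$ and the *drive rows*

$$
a_{t,i}-u_{t,i}+D^{11}(u_{t+1,h}-\xi_{t+2})\le0,\qquad i\ne h,\quad-1\le t\le n.\tag{7}
$$

To realize them, take the state

$$
x_t=(u_{t-1},u_{t-2},u_{t-3},\eta_{t-2},\xi_t,\xi_{t+1}).
$$

It obeys a time-invariant recursion with eigenvalues $0$ and $D^{-3}$, and $x_0=\theta\,(0,0,0,D^{-3},0,1)$. The left side of (7) is a fixed linear function of $x_{t+2}$, as (1) requires.

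The constraints are grouped as in Table I. A row in group $d$ is multiplied by $\kappa^d$, with two modifications: group 12 uses $\kappa^3$, and the bound on $S_l$ receives the further factor $1-l/(8k)\in[3/4,1]$. This completes the design, which is computable in time polynomial in the size of the table of $\delta$.

**TABLE I. Order of the Constraints**

| Group | Rows | Group | Rows |
|---|---|---|---|
| 1 | bounds on gates | 7 | bounds on $s,e,b,\zeta$ |
| 2 | drive rows of gates | 8 | bound on $h$ |
| 3 | drive rows of latches except $X_{0,\star}$ | 9 | drive rows of $s,e$ |
| 4 | bounds on state latches | 10 | drive row of $b$ |
| 5 | bounds on symbol latches | 11 | drive row of $\zeta$ |
| 6 | bounds on $S_0,\dots,S_{2k}$, in this order | 12 | drive row of $X_{0,\star}$ |

### C. Iterations as Switches

**Lemma IV.1.** Under either rule, the first $\nu N$ iterations add all the bounds and drop nothing.

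*Proof:* Suppose the working set contains only bounds. Every free coordinate satisfies $z_i=-1-((H-I)z)_i$. By (3), $\|z\|_\infty\le4/3$, the free coordinates lie in $[-4/3,-2/3]$, and the multipliers of the unscaled working bounds are at least $2/3$. Adding a bound moves along the segment between two such primal–dual pairs, so nothing is dropped.

In each row (7), the absolute coefficients of $z$ sum to at most $D^{10}$, and the constant term is at most $2D^2$. While every $h$ coordinate is free, the left side is at most $\frac43D^{10}+2D^2-\frac23D^{11}<0$. Thus only bounds are violated. Both rules add groups 1–7 before group 8, since $\frac12\kappa^7>\frac43\kappa^8$.

Once all channels other than $h$ vanish, only drive rows of $s,e,b$ with $t\ge0$ can be violated. They follow group 8 in the order, and their violations are at most $\kappa^9<\frac23\kappa^8$. Both rules therefore add the remaining bounds. ■

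For $\theta=0$ the method stops here. From now on let $\theta>0$.

*Definition 4:* A *node* is a pair $(t,i)$ with $0\le t\le n$ and $i\ne h$. A *configuration* declares each node *on* or *off*. Its working set contains the drive rows of the on nodes and the bounds of all other variables. It is *regular* if all $s$ nodes are on, or if only $s$ and $e$ nodes are on.

**Lemma IV.2.** The working rows of a regular configuration are linearly independent. For any gradient $v\in[1/2,2]^{\nu N}$, their multipliers in the stationarity equation are all positive.

*Proof:* Positive row scalings do not affect the claim, so we omit them. Index the multipliers by the variables $p=(t,i)$. Stationarity reads

$$
\lambda_p=v_p+\sum_{p'\text{ on}}c_{p'p}\lambda_{p'},\tag{8}
$$

where, for $p'=(t',i')$, $c_{p'p}$ is the coefficient of $u_p$ in $a_{p'}+D^{11}u_{t'+1,h}$. If only $s$ and $e$ nodes are on, this system is triangular with nonnegative coefficients, and the claim follows.

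Suppose all $s$ nodes are on. Then $\lambda_{t,s}=v_{t,s}+D^2\lambda_{t-1,s}$ with $\lambda_{-1,s}=0$, so $\frac12D^{2t}\le\lambda_{t,s}\le4D^{2t}$. For $i\ne h,s$, put $\rho_{t,i}=\rho_iD^{2t}$. Let $\beta_p$ collect $v_p$ and the contributions of the $s$ rows to (8). By (6),

$$
\tfrac12\rho_p\le\beta_p\le10\rho_p,
$$

including at the end stages $0$ and $n+1$.

Every coefficient in (5) satisfies

$$
|c_{p'p}|\,\rho_{p'}\le2\rho_p/D.\tag{9}
$$

To check this, measure the weights relative to $D^{2t'}$.

- The term $D^3u_{t'+1,e}$ in $a[b]$ gives $|c_{p'p}|\rho_{p'}/\rho_p=D^3D^5/D^9=1/D$.
- A transition gate writing a latch in the stage above its own, in its own stage, or in the stage below gives at most $\varepsilon D^3/2$, $\varepsilon D$, or $2\varepsilon D$, respectively.
- The term $b$ in $a[R_\tau]$ gives at most $7/D^5$.
- Every other term has $|c_{p'p}|\le2$ and $\rho_p\ge D\rho_{p'}$.

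A variable occurs in at most $3\nu$ drives. The remaining equations thus have the form $\lambda=\beta+M\lambda$, where $\|M\|\le6\nu/D=1/40$ in the norm $\max_p|\lambda_p|/\rho_p$. Their solution is unique, has norm below $11$, and satisfies $\lambda_p\ge(\frac12-\frac{11}{40})\rho_p>0$. Finally, (8) determines $\lambda_{t,h}\ge v_{t,h}$. Unique solvability of (8) gives linear independence. ■

A regular configuration therefore has a unique *vertex*, at which on nodes equal their drives and all other variables vanish. Call it *admissible* if this vertex satisfies $|u_{t,i}|\le\eta_t$ for all $i\ne s$.

In an admissible configuration, the last two terms of (6) sum to a number in $[D^8\eta_t,3D^8\eta_t]$. Backward induction on $t$ gives $0\le u_{t,s}\le6D^8\eta_t$. Hence

$$
\|z\|_\infty\le6\theta/D,\qquad\nabla f(z)\in[1/2,2]^{\nu N}.\tag{10}
$$

The rows (7) with $t=-1$ hold, because $6D^9\theta+2D^2\theta<D^{11}\theta$. The violated constraints are consequently of just two kinds: the drive row of an off node with positive drive, and the bound of an on node with negative drive. We say that the *set* or the *reset* of that node is *enabled*. Neither event is enabled at zero drive, which is how latches retain information.

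**Lemma IV.3.** Suppose the method selects an enabled event in an admissible configuration, and switching that node gives an admissible configuration. Then the iteration performs exactly this switch.

*Proof:* The working set has $\nu N$ independent rows, so initially only the multipliers move. Their line (4) contains the multiplier vectors of both configurations for the current gradient. By Lemma IV.2 and (10), the multipliers of all common rows are positive at both points, and the entering multiplier is positive at the second. The old row of the switched node is therefore the unique first blocking row.

After this row is dropped, the method moves along a line to the new vertex and its multipliers. Those multipliers are also positive, so no further row blocks. ■

Define $d_t=2^{n-t}\eta_n$, and note that $d_t\le\eta_t$ for $t\le n$. From here on, values and drives of channels other than $s,e$ are given in units of $d_t$. In these units, $i^+$ and $i^-$ in (5) are simply the values at the neighboring stages. All such values below have modulus at most one, so admissibility holds throughout. By uniqueness of the vertex, the stated values are verified by substitution in (5).

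An enabled event in group $d\le11$ at stage $t$, with drive of modulus in $[\varepsilon,1]$, has violation between $\frac34\varepsilon\kappa^dd_t$ and $\kappa^dd_t$. Since $4\kappa<\frac34\varepsilon$, both rules obey the following priorities among such events.

- **(P1)** An event at stage $t$ is preferred to any event of a later group at a stage $t'\ge t-2$. Under mv, group 12 counts as group 3.
- **(P2)** Among resets of step latches with drive $-1$, the lexicographically least $(t,l)$ is preferred.

### D. Execution of the Machine

We regard $X_{j,\square}$ as an absent latch. A stage $t$ is *idle* if $X_{0,\gamma_t}$ is its only on gate or latch. The *entry configuration* of Visit$(t,q)$ is defined as follows.

1. All $s,e,b$ nodes are on, and $\zeta$ is on only at stage $n$.
2. Each stage $t'>t$ is waiting for the call made in some round $j<k$. Its on gates and latches are $P_{2j+1}$, $S_{2j+1},\dots,S_{2k}$, and $X_{j+1,\gamma_{t'}}$.
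3. At stage $t$, the on gates and latches are $S_0,\dots,S_{2k}$, $Y_{0,q}$, and $X_{0,\gamma_t}$.
4. All stages below $t$ are idle.

**Lemma IV.4.** After Lemma IV.1, the method reaches the entry configuration of Visit$(n,q_0)$ by sets alone. It has $\gamma_n=\star$ under mv, $\gamma_n=\square$ under fv, and all other symbols blank.

*Proof:* Initially every node is off. While only $s$ and $e$ nodes are on, each off $s$ or $e$ node is enabled, with violation at least $\kappa^9\eta_t$. The only other enabled events are sets of $b$ at stages with $u_{t+1,e}=0$, with violation $\kappa^{10}\eta_t$.

For $t<n$, such an event is dominated by the set of $e$ at stage $t+1$, because $\kappa<D^{-3}$. For $t=n$, it is dominated by every remaining event in group 9. Thus both rules first set all $s$ and $e$ nodes.

The drive of $b$ is now $b^+$ for $t<n$. At $t=n$ it equals $1$, because stage $n+1$ has no drive rows and remains at zero. So $b$ is set at stage $n$. This enables the initial latches there, with drive $\varepsilon$, and enables $\zeta$ there, with drive $1$.

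By (P1), the method sets the initial latches, then $b$ at stages $n-1,\dots,0$, and then $\zeta$ at stage $n$. The exception is that fv postpones $X_{0,\star}$, which is in group 12. Nothing else is enabled meanwhile: gates have negative drive where $b=1$ and zero drive where $b=0$, and $b-b^+\le0$ below stage $n$.

Setting $\zeta$ makes $b-b^+-\zeta$ vanish at every stage. In particular, the postponed set is no longer enabled. ■

**Lemma IV.5.** From the entry configuration of Visit$(t,q)$, either rule reaches a configuration in which stages $0,\dots,t$ are idle and hold the symbols left by that visit. The higher stages are unchanged except that, if $t<n$, the latch $Y_{*,q'}$ of the returned state $q'$ is on at stage $t+1$.

*Proof:* We use induction on $t$. Stage $t$ passes through phases $l=0,\dots,2k$. At the start of phase $l$, its gates are off and its on step latches are $S_l,\dots,S_{2k}$. Three observations apply to every configuration encountered.

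First, the on step latches at stages $t,\dots,n$ have value $-1$, so their resets are enabled. We call these resets *pending*. If nothing else is enabled, (P2) selects the on step latch of stage $t$ with least index.

Second, at these stages $a[P_l]=1$ for the least $l$ with $S_l$ on, and $a[P_l]\le-1$ for every other $l$. At a stage whose step latches have modulus at most $\varepsilon$, every phase gate has drive at most $-1+(4k+2)\varepsilon<0$.

Third, each of the four summands inside the bracket of $a[R_\tau]$ is at most $1+\varepsilon$. The drive is therefore negative whenever one summand is nonpositive. In particular, only transition gates of round $j$ at a stage with $P_{2j}=1$ can be set.

*Even phase $l=2j$.* At its start, the lower stages are idle. The on symbol and state latches at stage $t$ are $X=X_{j,\gamma}$ and one latch $Y\in\{Y_{j,q},Y_{*,q}\}$, where $\gamma,q$ are the current symbol and state. Both have value zero. Apart from pending resets, only the set of $P_l$ is enabled.

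Once $P_l=1$, the four summands for round $j$ take values in $\{0,1\}$. They all equal one exactly for $\tau=(j,\mu_t,\gamma,q)$. The phase then proceeds as in Table II. Entries concerning $X$ are omitted when $\gamma=\square$, and a write to stage $n+1$ has no effect.

**TABLE II. Iterations of an Even Phase**

| Event | Resulting values | Enabled afterward, besides pending resets (group) |
|---|---|---|
| set $P_l$ | $P_l=1$, $X=Y=-1$ | set $R_\tau$ (2); reset $Y$ (4), $X$ (5) |
| set $R_\tau$ | $R_\tau=1$ | set written latches (3); reset $Y$ (4), $X$ (5) |
| set all written latches, in any order | each equals $\varepsilon$ | reset $Y$ (4), $X$ (5) |
| reset $Y$ | $R_\tau=-1$; written latches equal $-\varepsilon$ | reset $R_\tau$ (1); reset $X$ and written latches (4–6) |
| reset $R_\tau$ | written latches stay on, at value $0$ | reset $X$ (5) |
| reset $X$ | $X=0$ | none |
| reset $S_l$ | $P_l=-1$ | reset $P_l$ (1); set $P_{l+1}$ (2); set $X_{j,\cdot},Y_{j,\cdot},Y_{*,\cdot}$ (3, 12) |
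| reset $P_l$ | $P_l=0$ | set $P_{l+1}$ (2) |

The entries $P_{l+1}$ are absent for $l=2k$. Each event is forced by (P1) and (P2). The values of the written latches are as stated because they were off, their drives reduce to $\varepsilon\omega$ until $S_l$ is reset and vanish afterward, and none of them occurs in the drive of an on gate. The three observations exclude all other gate events. All remaining latches have zero drive or are off with nonpositive drive. The phase therefore erases the old symbol and state and records the result of $\delta$.

*Odd phase $l=2j+1$.* The method sets $P_l$. If round $j$ requested a call, the result is the entry configuration of Visit$(t-1,q')$, and the induction hypothesis applies. Otherwise only pending resets are enabled. This is always the case for $t=0$, which starts the induction.

In both cases the lower stages are now idle, and the method resets $S_l$. Then $P_l=-1$. This enables its own reset, the set of $P_{l+1}$, and the sets of the step latches at stage $t-1$ if $t>0$. By (P1), $P_l$ is reset first, and the next even phase starts as described.

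After phase $2k$, the symbol is stored in $X_{0,\cdot}$ and the returned state has been written to stage $t+1$. All other gates and latches of stage $t$ are off. ■

**Theorem IV.6.** From a recursive machine one can construct, in polynomial time, an elementary design such that, for all $N\ge2$ and both rules,

$$
\nu N+V_r(N-2)\le J_r(N)\le(\nu+3)N+(14k+10)V_r(N-2).\tag{11}
$$

*Proof:* Apply Lemmas IV.1, IV.4, and IV.5. After Visit$(n,q_0)$ no event is enabled, so the method stops.

Charge the sets of the $2k+1$ step latches to the visit that uses them. Each even phase then costs at most nine iterations, and each odd phase costs three apart from its call. A visit thus costs at most $14k+10$ iterations. The remaining start-up costs at most $\nu N+3(n+1)+3$. This proves (11), and the count is the same for all $\theta>0$.

At the final vertex all gates and latches have value zero. The service channels are linear in $\theta$ by (5) and (6). Together with (10), this shows that the design is elementary. ■

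## V. Limits of Complexity Certification

### A. Simulation of Turing Machines

A *tape machine* is a deterministic Turing machine on cells $0,\dots,n$. Its head starts at cell $n$, moves one cell per step, and can detect cell $0$. The tape is initially blank, except that cell $n$ contains $\star$ in the mv run. Cell $t$ has *depth* $n-t$. Let $c_i$ be the number of moves from depth $i-1$ to depth $i$. A run is *$K$-bounded* if it stays on the tape, halts, and satisfies $c_i\le K^i$ for all $i\ge1$.

**Lemma V.1.** Given a tape machine and an integer $K\ge1$, one can construct a recursive machine with $k=2K$, in time polynomial in $K$ and the size of the tape machine, such that every $K$-bounded run of $T$ moves gives $T/2\le V\le2T+1$ visits.

*Proof:* Calls and returns carry one of the messages *run*$(q)$, *refill*, *resume*, and *halt*.

On receiving *run*$(q)$, a cell executes one step of the tape machine. It returns *run*$(q')$ for a move toward cell $n$, sends *run*$(q')$ to its child for a move toward cell $0$, and returns *halt* if the machine halts. It passes a received *halt* upward, and it answers *refill* from its child with *resume*.

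If a cell must send a message to its child but has used its $k$ calls, it stores the message in its symbol and returns *refill*. On receiving *resume*, it sends the stored message. A visit that is ready to return idles through its remaining rounds. Fresh copies of $\square,\star$ are used for writing. This finite control reproduces the run unless cell $n$ returns *refill*.

Let $V_i$ count the visits at depth $i$, and let $r_i$ count those that return *refill*. Then $r_n=0$, and for $i<n$,

$$
kr_i\le V_{i+1}\le c_{i+1}+r_{i+1}.
$$

Hence $r_i\le\sum_{j>i}c_jk^{i-j}$. In particular, $r_0\le\sum_{j=1}^n2^{-j}<1$, so the simulation is complete. Also $\sum_ir_i\le\sum_jc_j$, because $k\ge2$. It follows that $\sum_jc_j\le V\le1+2\sum_jc_j$. Finally, $T/2\le\sum_jc_j\le T$, since the head starts at depth zero. ■

Combining this with Theorem IV.6 gives the following result.

**Proposition V.2.** From a tape machine and $K$ one can construct, in time polynomial in its size and $K$, an elementary design with this property. Whenever run $r$ on $N-1$ cells is $K$-bounded and has $T$ moves,

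$$
N+T/2\le J_r(N)\le(\nu+3)N+(28K+10)(2T+1).\tag{12}
$$

Below we use standard facts about Turing machines [16]. In particular, a halting computation in space $O(N)$ takes $2^{O(N)}$ steps, and counting to $L$ in binary takes $\Theta(L)$ moves.

### B. Growth With the Horizon

**Theorem V.3.** Let $M_{\rm mv}$ and $M_{\rm fv}$ be deterministic one-tape Turing machines. Suppose that $M_r$, given $N$ in binary, uses $O(N)$ tape squares and halts after $T_r(N)$ steps. Then a single elementary design satisfies

$$
J_r(N)=\Theta\big(N\log N+T_r(N)\big),\qquad r\in\{\mathrm{mv},\mathrm{fv}\}.
$$

*Proof:* We describe a tape machine. It learns $r$ from the first symbol it reads. It then travels to cell $0$ carrying a binary counter, which it increments and shifts once per cell. This takes $\Theta(N\log N)$ moves, contributes $O(\log(i+1))$ to $c_i$, and produces the binary expansion of $N=n+2$.

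It next simulates $M_r$. With a sufficiently large constant number of squares packed into each cell, the simulation stays in cells $0,\dots,\lfloor n/2\rfloor$ for all large $N$. Preparing the input takes $O(\log^2N)$ moves. Each simulated step is made to take between one and a constant number of moves.

For $i<n/2$ we have $c_i=O(\log(i+1))$. For $i\ge n/2$ we have $c_i\le2^{O(N)}$. Both runs are therefore $K$-bounded for one constant $K$ and all large $N$, and (12) applies. ■

**Corollary V.4.** Let $\Phi_{\rm mv},\Phi_{\rm fv}$ be positive integer functions with $N\log N\le\Phi_r(N)\le2^{O(N)}$ for large $N$. Suppose $\Phi_r(N)$ is computable in binary on one tape in $O(\Phi_r(N))$ time and $O(N)$ space. Then one elementary design has $J_r(N)=\Theta(\Phi_r(N))$ for both rules.

*Proof:* Let $M_r$ compute $\Phi_r(N)$ and count down to zero. ■

### C. Cost of Certification and Rule Selection

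**Theorem V.5.**

1. Given a design, $N$ in unary, and $\bar J$ in binary, deciding whether $J_r(N)\le\bar J$ is PSPACE-complete for each rule. So is deciding whether $J_{\rm mv}(N)\le J_{\rm fv}(N)$. Hardness holds for elementary designs in which one count is at most $2^{N/8}$ and the other is at least $2^{3N/8}$.
2. There is a fixed elementary design for which deciding whether $J_{\rm mv}(N)\le J_{\rm fv}(N)$, given $N$ in binary, is EXPSPACE-complete. Unless $\mathrm{EXP}=\mathrm{EXPSPACE}$, no algorithm running in time polynomial in $N$ approximates either of its counts within a factor $2^{N/2}$.

*Proof:* We first show that the worst-case count is computable in polynomial space for any rational problem (2) on a rational polytope $\Theta$.

Selection compares residuals at the minimizer belonging to $\mathcal A$. The blocking test compares the values of $\pi_p$ at which a multiplier or $g_p$ vanishes on the line (4). These quantities are affine in $\theta$ and are determined by $\mathcal A$, $p$, and an index. By Cramer's rule, their coefficients have polynomial size.

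The parameters sharing all comparison outcomes thus form a convex set, described by strict and weak inequalities of polynomial size each. Choose affinely independent vertices of its closure that span its affine hull. Their barycenter belongs to the set and has polynomial size. It suffices to enumerate all parameters of that size and simulate the method, storing $\mathcal A$, $p$, and a counter of $m+1$ bits. This proves membership in both parts.

For hardness in 1), fix $\mathcal L\in\mathrm{PSPACE}$ and a word $y$. Choose $L\ge|y|$, polynomial in $|y|$ and larger than a suitable constant, so that writing $y$ and deciding its membership take at most $L$ cells and $2^L$ moves. Put $N=16L+2$.

The tape machine walks to cell $0$ and decides membership there. It then counts through all values of a binary counter on the lowest $8L$ cells if $r=\mathrm{mv}$ and $y\in\mathcal L$, or if $r=\mathrm{fv}$ and $y\notin\mathcal L$. Otherwise it halts at once. It needs only $O(L)$ states.

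We have $c_i=1$ for $i\le8L$, and $c_i=O(2^{8L})$ for $i>8L$, so both runs are $4$-bounded. By (12), the short run gives at most $2^{2L}\le2^{N/8}$ iterations. The long run gives at least $2^{8L-2}\ge2^{3N/8}$. Since PSPACE is closed under complement, 1) follows.

For 2), padding provides an EXPSPACE-complete language $\mathcal L$ decidable in space $O(2^{|y|})$. Identify $y$ with the integer $N$ whose binary expansion is $1y$. Membership is then decided in $O(N)$ space and at most $2^{cN}$ steps, for some integer $c\ge1$. After deciding it, let $M_{\rm mv}$ count to $2^{(c+2)N}$ exactly when $y\in\mathcal L$, and let $M_{\rm fv}$ do so exactly when $y\notin\mathcal L$.

Theorem V.3 gives one design whose two counts are $O(2^{cN})$ and $\Omega(2^{(c+2)N})$, in an order that decides $\mathcal L$ for all large $N$. Approximating either count within $2^{N/2}$ also decides $\mathcal L$. Doing so in time polynomial in $N$ would put $\mathcal L$ in EXP. ■

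### D. Certification for All Horizons

**Theorem V.6.** No algorithm distinguishes elementary designs for which both counts are $O(N)$ from those for which both are $2^{\Omega(N)}$. Moreover, for either rule, neither the set of designs with polynomially bounded $J_r$ nor its complement is recursively enumerable.

*Proof:* Let $M$ be a Turing machine started on a blank one-way tape. Construct a tape machine that ignores $r$ and, after simulating $j$ steps of $M$, holds the first $j+1$ squares of $M$ at depths $j,\dots,2j$. One further step, followed by shifting and extending this block, takes a fixed number of passes over depths $j,\dots,2j+2$.

If $M$ halts, the tape machine halts. If cell $0$ is reached first, then $2j\le n\le2j+2$. In that case it counts through all values of a binary counter at depths $j,\dots,n$ and halts.

The simulation contributes $O(i)$ to $c_i$. The counter contributes $O(2^j)$, and only for $i>j$. All runs are thus $K$-bounded for an absolute constant $K$, so Proposition V.2 gives a design computable from $M$. If $M$ halts, the number of moves is bounded independently of $N$, and $J_r(N)=O(N)$. Otherwise $J_r(N)=2^{\Omega(N)}$. This proves the first claim. It also shows that the complement is not recursively enumerable, since the nonhalting machines are not.

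For the remaining claim, descend with a counter as in Theorem V.3, and simulate $M$ near cell $0$ for $\lfloor\log_2N\rfloor$ steps. If it has halted, count through the lowest $\lfloor n/2\rfloor$ cells. Otherwise stop. An absolute constant $K$ again suffices for all large $N$. Now $J_r$ is polynomially bounded exactly when $M$ does not halt. ■

Consequently, every sound system of mechanically checkable certificates fails to establish polynomial growth for some design that has it.

*Remark 1:* As in [1], the method is run to exact optimality. Our violations are exponentially small in $N$, and some such decay is necessary. Along (4), the dual objective has derivative $g_p$ with respect to $\pi_p$, and $g_p$ decreases at a rate of at most $G_pH^{-1}G_p'$. An iteration therefore gains at least $g_p^2/(2G_pH^{-1}G_p')$. The total gain of an elementary design is $O(N)$, so only $O(N/\sigma^2)$ iterations can select a violation above $\sigma$. Our lower bounds do not apply to termination at a fixed positive tolerance.

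## VI. Examples

*A binary recursion.* Take $k=2$, one state, and $\Gamma=\{\square,\star,1\}$. Let every cell other than $0$ call its child twice. The design has $\nu=43$ inputs and $V_r=2^{N-1}-1$. By (11), both rules take $\Theta(2^N)$ iterations.

*Intermediate growth.* By Corollary V.4, one design has $J_{\rm mv}(N)=\Theta(N^{3/2})$ and $J_{\rm fv}(N)=\Theta(2^{\sqrt N})$. Another has these rates interchanged. Any rational exponent greater than one can replace $3/2$.

*An irregular ranking.* Trial division tests whether $N$ is prime in $O(N)$ steps on one tape. Theorem V.3 therefore gives a design with $J_{\rm mv}=\Theta(N\log N)$ and $J_{\rm fv}=\Theta(2^N)$ at prime horizons, and with the rates interchanged at composite horizons. Extending the horizon by one step turns the better rule into an exponentially worse one infinitely often.

## VII. Conclusion

Time invariance, stability, a well-conditioned Hessian, and a linear explicit solution do not make the exact iteration count of the GI method predictable. On such problems the solver can simulate arbitrary linear-space computations, with a different computation for each of the two standard selection rules. General certification is therefore PSPACE-complete at one horizon, and polynomial growth over all horizons is undecidable.

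Positive results for all horizons must use further structure. We have not determined whether the same phenomena occur with few inputs, with input bounds alone, or under nondegeneracy.
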